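# Asymptotic Consistency of Data Spectroscopic Clustering and Its Critical Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data spectroscopic clustering chooses the number of clusters by counting the eigenvectors of a Gaussian kernel matrix that do not change sign. We determine what this count estimates. Among eigenvalues above a fixed level, it converges to the number of modes of the density above that level, with no separation assumption. For $n$ points in $\mathbb R^d$, this holds when the bandwidth is $o(1/\log n)$ and at least $n^{-a}$, where $a<\min\{2/(d+4),1/d\}$. Neither the order of the upper limit nor the exponent of the lower limit can be improved. We also find the limiting labels on an explicit region around the modes.

**Index Terms:** spectral clustering, kernel matrices, mode estimation, eigenvector localization, asymptotics

## 1. Introduction

Spectral methods are among the most widely used tools for clustering. They form a matrix of pairwise similarities and read the groups off a few of its eigenvectors. Most of them need the number of groups as an input.

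A natural way to learn what such a method estimates is to apply it to a large random sample. For a fixed kernel, the spectra of the kernel matrix and of the normalized Laplacian converge to those of integral operators [2, 3]. For a shrinking bandwidth, the low eigenvectors of the Laplacian converge to those of a differential operator [4]. Laplacian methods have also been shown to recover mixture components with small overlap [5], and components of a level set after low-density points are removed [6].

Shi, Belkin and Yu [1] proposed a method that finds the number of groups by itself. Their algorithm, *data spectroscopic clustering* (DaSpec), scans the spectrum of the kernel matrix and keeps the eigenvectors that have one sign up to a small tolerance. They support it with perturbation bounds for the population operator of a well-separated mixture.

However, to our knowledge, no consistency theorem for DaSpec is known. The results above concern a fixed number of extreme eigenvectors. As the bandwidth shrinks, the eigenvector of a lower peak moves deep into the spectrum of a taller one, and sampling noise can create further eigenvectors of one sign. Two questions arise. What does the selected number of groups converge to? And for which bandwidths?

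This paper answers both. The count converges to the number of modes over a range of bandwidths whose two ends we identify. Above the range it collapses to one, and below the range it diverges. The critical exponent changes form in dimension four.

The proof borrows from several sources. Harmonic approximation and tunneling distances come from semiclassical analysis [7, 8, 9]. We exclude resonances by an estimate of Wegner type [10], proved with a dilation in the spirit of [11]. Anis et al. [12] used the Gaussian product formula and high matrix powers to extract a supremum of the density from a similarity graph; we use both devices. Our main probabilistic step combines Nash's argument [13] with Talagrand's inequality [14], which has a related use for directed polymers [15].

## 2. Clustering with the kernel matrix

**Data model:** The points $X_1,\dots,X_n$ are independent with density $p>0$ on $\mathbb R^d$. We assume that $p$ is $C^2$, that $p$, $\nabla p$ and $\nabla^2p$ are bounded, and that all critical points are nondegenerate. In particular, $p$ vanishes at infinity.

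**Graph model:** With $K_\sigma(x)=(2\pi\sigma^2)^{-d/2}e^{-|x|^2/2\sigma^2}$, the kernel matrix is
$$A_{ij}=\tfrac1nK_\sigma(X_i-X_j).$$

**Learning task:** Fix a level $\tau\in(0,\max p)$ that is not the height of a mode. There are finitely many modes $z_1,\dots,z_G$ with heights $h_g=p(z_g)>\tau$. We wish to find $G$ and a group for each mode.

### 2.1. The population operator

The population version of $A$ is $f\mapsto K_\sigma*(pf)$. The following fact is shown in [1].

**Theorem 1.** *The top eigenvalue of the population operator is simple, and its eigenfunction is the only one that does not change sign.*

The operator of a well-separated mixture is close to a direct sum. One therefore hopes for one *nearly* positive eigenfunction per component.

### 2.2. Data spectroscopic clustering (DaSpec)

Given an orthonormal eigenbasis of $A$, the algorithm has two steps.

1. Select every eigenvector $v$ with eigenvalue at least $\tau$ for which $v$ or $-v$ has all entries above $-\|v\|_\infty/n$. Let $\hat G$ be the number selected.
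2. Assign $X_i$ to the selected eigenvector with the largest $|v_i|$.

The tolerance is the one suggested in [1]. The floor $\tau$ is our only addition. Section 4 shows that it is necessary even for Gaussian data, and that it can be dropped on a torus.

## 3. Main result

Put $a_d=\min\{2/(d+4),\,1/d\}$ and $H_g=-\nabla^2p(z_g)/h_g$. We consider two conditions as $n\to\infty$:

1. Weak coupling between modes: $\sigma\log n\to0$.
2. Enough averaging: $\sigma\ge n^{-a}$ for some fixed $a<a_d$.

**Theorem 2.** *Under conditions 1 and 2, $\Pr(\hat G=G)\to1$. The selected eigenvectors can be indexed so that $v^{(g)}$ has eigenvalue $h_g+o_P(1)$. When scaled to have maximum 1, it satisfies*
$$v^{(g)}_i=\exp\Big(-\frac{(X_i-z_g)^TH_g^{1/2}(X_i-z_g)}{2\sigma}\Big)+o_P(1)\tag{1}$$
*uniformly over $|X_i-z_g|\le L\sqrt\sigma$, for every fixed $L$.*

**Theorem 3.** *(i) If $\sigma\to0$ and $\sigma\log n\to\infty$, then $\Pr(\hat G=1)\to1$.*

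*(ii) If $\sigma=n^{-a}$ with $a>a_d$ and $a\ne1/d$, then $\hat G\to\infty$ in probability.*

Intuitively, (1) says that DaSpec averages over a distance $\sqrt\sigma$. For $d\le3$ it fails when this distance falls polynomially below $n^{-1/(d+4)}$. For $d=1$, this is also the scale at which kernel density estimates acquire spurious modes [16].

To describe the labels, define
$$\rho_g(x)=\inf_{\text{paths from }z_g\text{ to }x}\int\sqrt{2\log_+(h_g/p)}\;ds,\qquad \rho_g^*=\inf\{\rho_g(x):p(x)\ge h_g,\ x\ne z_g\}.$$
Here $\rho_g^*\in(0,\infty]$.

**Theorem 4.** *Under conditions 1 and 2, for every $L<\rho_g^*$,*
$$\max_i\Big|\min\{-\sigma\log|v_i^{(g)}|,L\}-\min\{\rho_g(X_i),L\}\Big|\to0\quad\text{in probability.}$$
*Hence, with probability tending to one, label $g$ is given to all sample points in any fixed compact subset of*
$$\{x:\ \rho_g(x)<\rho_k(x)\text{ for all }k\ne g,\ \ \rho_g(x)<\min\nolimits_k\rho_k^*\}.$$

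### 3.1. Preliminaries

Constants $c,C$ may depend on $p,d,\tau,a$. We write *whp* for probability $1-o(1)$, and *wop* for probability $1-O(n^{-k})$ for every $k$. Let $\nu$ be the empirical measure, $N=n\sigma^d$, and $t_{ij}=|X_i-X_j|/\sigma$. Except in the case $a>1/d$ of Theorem 3, we have $\sigma\to0$ and $N\ge n^c$, so also $\sigma\ge1/n$.

For a bounded density, $\|K_h*\nu-K_h*p\|_\infty=O_P(\sqrt{\log n/(nh^d)})$ when $\log n/n\le h^d\le1$ [17]. Thus, for each fixed $\theta>0$, whp
$$\|K_{\theta\sigma}*\nu-p\|_\infty\le n^{-c}+O(\sigma^2).\tag{2}$$
By Chernoff's bound and a net, whp all balls and axis-parallel cubes $Q$ of diameter $\theta\sigma$ in a fixed compact set satisfy
$$\nu(Q)=(1+o(1))\textstyle\int_Qp.\tag{3}$$
We work on these events. From (2),
$$\sum_jA_{ij}=p(X_i)+o(1),\qquad\sum_jA_{ij}e^{3t_{ij}}\le C,\qquad\sum_{j:\,t_{ij}\le\theta}A_{ij}\le C\theta^d.\tag{4}$$

Let $A_D$ be the principal submatrix of the points in $D$, and $\Lambda(D)$ its top eigenvalue. Row sums give $\Lambda(D)\le\sup_Dp+o(1)$. If $D$ is a ball of radius $\gg\sigma$ in a fixed compact set, the constant test vector gives $\Lambda(D)\ge\inf_Dp-o(1)$.

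If $\Lambda(D)\ge\tau$, the unit Perron vector $u\ge0$ of $A_D$ satisfies, for small fixed $\theta$,
$$\sum_{i,j}A_{ij}t_{ij}^2u_iu_j\ge\theta^2(\tau-C\theta^d)\ge c.\tag{5}$$
An eigenvector $v$ of $A$ or $A_D$ with eigenvalue $\lambda\ge\tau$ is a restriction of $\lambda^{-1}K_\sigma*(v\nu)$. It is therefore Lipschitz with constant $C\|v\|_\infty/\sigma$.

Finally, put $S=K_{\sigma/\sqrt2}$ and $Tf=S*((S*f)\nu)$. By the Gaussian product formula, this positive semidefinite operator has kernel
$$T(x,y)=K_\sigma(x-y)\,q\Big(\frac{x+y}2\Big),\qquad q=K_{\sigma/2}*\nu.\tag{6}$$
If $Av=\lambda v$, then $f=S*(v\nu)$ satisfies $Tf=\lambda f$ and $(S*f)(X_i)=\lambda v_i$.

### 3.2. At most one eigenvector per mode

Near the critical bandwidth, the noise in $q$ is far larger than the eigenvalue spacing at a mode, which is of order $\sigma$. We absorb it into a positive, nearly constant function, built first for homogeneous data.

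We use Talagrand's inequality [14]: on a product probability space,
$$\Pr(\mathcal A)\Pr(d_T(\cdot,\mathcal A)\ge s)\le e^{-s^2/4},\qquad d_T(\xi,\mathcal A)=\sup_{\alpha\ge0,\,\|\alpha\|_2\le1}\ \inf_{\xi'\in\mathcal A}\sum_{k:\,\xi_k\ne\xi'_k}\alpha_k.$$

**Lemma 1 (Flatness).** *Fix $\delta>0$. Let $2\le M\le n$ be an integer and $n^\delta M^{(4-d)_+}\le N'\le n$. Put mass $1/N'$ at each point of a Poisson process of intensity $N'$ on $\mathbb R^d/M\mathbb Z^d$. Define $q$ and $T$ by (6) from this measure, with $\sigma=1$ and $T$ acting on periodic functions. Then wop $\|q-1\|_\infty\le n^{-\delta/3}$, and the top eigenfunction, scaled to have maximum 1, is everywhere at least $1-n^{-\delta/3}$.*

*Proof.* Split the torus into unit cells $Q$. Write $q-1=\sum_Q\xi_Q$, where $\xi_Q$ is the centered contribution of the points in $Q$. Call a configuration *regular* if
$$|\xi_Q(x)|\le\eta\,e_Q(x)\quad\text{for all }Q,x,\qquad\text{where }\eta=\frac{\log n}{\sqrt{N'}},\quad e_Q(x)=e^{-\operatorname{dist}(x,Q)}.$$
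This holds wop, by Bernstein's inequality and a net. It implies $|q-1|\le C\eta$.

For $t\in[0,1]$, replace $q$ by $1+t(q-1)$. This mixes the measure with Lebesgue measure, so the operator stays positive semidefinite with a positive kernel. Let $\phi_t>0$ be its top eigenfunction, with maximum 1. Let $\mathcal G_t$ be the event that the configuration is regular and $\phi_t\ge1/2$.

*Step 1: a Green function bound.* Fix a configuration in $\mathcal G_t$, with operator $T$ and top eigenpair $(\lambda,\phi)$. The Markov operator $Pw=T(\phi w)/(\lambda\phi)$ is self-adjoint and positive semidefinite for $\pi=\phi^2dx$. By (6), its Dirichlet form is comparable to the form with Fourier multiplier $1-e^{-|k|^2/2}$.

Fix $x,y$. For $j\ge1$, let $g_j$ be the $\pi$-density of $P^j(x,\cdot)-P^j(y,\cdot)$, and $b_j=\|g_j\|^2_{L^2(\pi)}$. Then $g_{j+1}=Pg_j$, $\int g_j\,d\pi=0$, $\|g_j\|_1\le C$ and $b_j\le C$. Moreover, $b_j-b_{j+1}\ge\langle g_j,(1-P)g_j\rangle_\pi$.

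Subtract the Lebesgue mean from $g_j$ and split Parseval's sum at frequency $\kappa\le1$. This gives
$$b_j\le C\kappa^d+C\kappa^{-2}(b_j-b_{j+1}),$$
and the first term is absent for $\kappa=1/M$. Hence $b_j-b_{j+1}\ge c\max\{b_j^{1+2/d},b_j/M^2\}$, so $b_j\le Cj^{-d/2}e^{-cj/M^2}$. Summing over $j$, every bounded $w$ satisfies
$$w(x)-w(y)=F(x)-F(y)+\int gF,\qquad F=(1-P)w,\tag{7}$$
where $g=\phi^2\sum_jg_j$ and $\|g\|_2\le\Xi:=CM^{(4-d)_+/2}\log n$.

*Step 2: comparing two configurations.* For a second operator $T'$ with top eigenpair $(\lambda',\phi')$, take $w=\phi'/\phi$. Then
$$F=\frac{(\lambda-\lambda')\phi'+(T'-T)\phi'}{\lambda\phi},\qquad\lambda'-\lambda=\frac{\langle\phi,(T'-T)\phi'\rangle}{\langle\phi,\phi'\rangle}.\tag{8}$$
Suppose $T'$ comes from a configuration in $\mathcal G_t$ that differs from the first in a set $I$ of cells. Then $|F|\le C\eta\sum_{Q\in I}(e_Q+M^{-d})$. By (7), $|w(x)-w(y)|\le\sum_{Q\in I}\alpha_Q$, where
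$$\alpha_Q=C\eta\Big(e_Q(x)+e_Q(y)+\int|g|e_Q+\frac{1+\|g\|_1}{M^d}\Big).$$
These weights depend only on the first configuration. Cauchy–Schwarz gives $\|\alpha\|_2\le C\eta\Xi\le Cn^{-\delta/2}\log^2n$.

*Step 3: concentration.* Suppose $\Pr(\mathcal G_t)\ge1/2$, and put $\epsilon=n^{-\delta/3}/2$. Define
$$\mathcal A=\mathcal G_t\cap\{\phi_t(x)\le\phi_t(y)\},\qquad\mathcal B=\mathcal G_t\cap\{\phi_t(x)\ge\phi_t(y)+\epsilon\}.$$
The reflection $z\mapsto x+y-z$ preserves the law of the process and the value of $\min\phi_t$. Since regularity holds wop, $\Pr(\mathcal A)\ge1/5$.

Take the first configuration in $\mathcal B$ and the second in $\mathcal A$. Then $w(y)-w(x)\ge\epsilon/2$. So $d_T(\cdot,\mathcal A)\ge c\epsilon/(\eta\Xi)$ on $\mathcal B$, and $\Pr(\mathcal B)\le5\exp(-n^{\delta/4})$. The eigenvalue equation makes $\phi_t$ $C$-Lipschitz. A union bound over a polynomial net of pairs now shows that wop $\mathcal G_t$ implies $\phi_t\ge1-2\epsilon$.

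*Step 4: continuation.* Let $h=n^{-d-3}$. Suppose a regular configuration has $\phi_t\ge1-2\epsilon$. Apply (7) and the first identity in (8) with $T'$ the operator of the same configuration at time $t+h$. Both $\|T'-T\|_{\infty\to\infty}$ and $|\lambda'-\lambda|$ are at most $h$. So $w$ oscillates by at most $Ch\Xi M^{d/2}=o(1)$. Since $\max w\ge1$, we get $\phi_{t+h}\ge1/2$.

Start from $\phi_0\equiv1$ and alternate Steps 3 and 4. There are polynomially many rounds, so the conclusion holds wop at $t=1$. ∎

We next transfer this to the density $p$. For $x_0\in\{p\ge\tau/2\}$, put $p_0=p(x_0)$ and define $\ell,\mu,R$ by
$$\mu=\sigma^2/\ell^2=\ell|\nabla p(x_0)|+\ell^2,\qquad R=\ell\log^2(1/\sigma).$$
Then $c\sigma^{2/3}\le\ell\le\sigma^{1/2}$ and $\sigma\le\mu\le C\sigma^{2/3}$.

**Lemma 2 (Local correction).** *Assume conditions 1 and 2, and fix a $\sigma$-net of $\{p\ge\tau/2\}$ of size $O(\sigma^{-d})$. Whp, for every $x_0$ in the net there are a number $\bar\lambda=p_0+o(1)$ and a function $\phi$ with $\|\phi-1\|_\infty\le n^{-c}$ such that, uniformly,*
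$$T\phi=(\bar\lambda+p-p_0+o(\mu))\,\phi\quad\text{on }B(x_0,R).$$

*Proof.* Translate $x_0$ to the origin. Write $x=(x_1,x')$, and on $[-6R,6R]^d$ define
$$\Phi(x)=\Big(p_0^{-1}\int_0^{x_1}p(t,x')\,dt,\ x'\Big).$$
Its Jacobian is $p/p_0$, and $\|D\Phi-I\|\le\beta:=C\mu\log^4(1/\sigma)=o(1)$. Its image contains the centered cube of side $M\sigma$, where $M=\lceil8R/\sigma\rceil$.

If the sample size is Poisson with mean $n$, the points $\Phi(X_i)$ in this cube form a Poisson process of intensity $np_0$. Periodize them. Lemma 1 applies after rescaling, with $N'=p_0N$, because
$$N\sigma^{(4-d)_+/2}=n\sigma^{1/a_d}\ge n^{1-a/a_d}.$$
Its conclusion still holds wop for sample size exactly $n$, an event of probability at least $c/\sqrt n$. We obtain a periodic eigenfunction $\phi'=1+O(n^{-c})$ with eigenvalue $\bar\lambda=p_0+o(1)$.

Set $\phi=\phi'\circ\Phi$ on $B(0,3R)$ and $\phi=1$ elsewhere. For $|x|\le R$, up to errors $O(e^{-cR^2/\sigma^2})=o(\mu)$,
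$$T\phi(x)=\frac1n\sum_{|X_i|\le2R}S(x-X_i)\int_{|y|\le3R}S(X_i-y)\phi(y)\,dy,$$
$$\bar\lambda\phi(x)=\frac1n\sum_{|X_i|\le2R}S(\Phi x-\Phi X_i)\int_{|y|\le3R}S(\Phi X_i-\Phi y)\phi(y)\frac{p(y)}{p_0}\,dy.$$
We have $|S(x-y)-S(\Phi x-\Phi y)|\le C\beta K_\sigma(x-y)$. So the two operators on the right differ by at most $C\beta$ in the supremum norm. In their difference we may replace $\phi$ by 1, at a cost $C\beta n^{-c}=o(\mu)$. This leaves
$$T\phi(x)-\bar\lambda\phi(x)=\frac1n\sum_{|X_i|\le2R}\big[S(x-X_i)-S(\Phi x-\Phi X_i)\big]+o(\mu).$$
The average has mean $p(x)-p_0+O(\sigma^2)$. By Bernstein's inequality and a net, wop it is uniformly within $\beta n^{-c}$ of its mean. Finally, $(p-p_0)(\phi-1)=o(\mu)$. A union bound over $x_0$ completes the proof. ∎

**Lemma 3 (Shape of a selected eigenvector).** *Under conditions 1 and 2, whp every selected eigenvector has eigenvalue $h_g+o(1)$ and satisfies (1), for some $g$.*

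*Proof.* Take any sequence of samples satisfying (2), (3) and Lemma 2, and any selected eigenpairs $(\lambda,v)$. It suffices to prove the claim along a subsequence.

Scale $f=S*(v\nu)$ to have maximum 1, attained at $x_*$. Before scaling, $\|f\|_\infty\ge\tau\|v\|_\infty$. Therefore
$$-C/n\le f\le1,\qquad|\nabla f|\le C/\sigma.$$

*Step 1: the eigenvalue.* We have $\lambda=Tf(x_*)\le p(x_*)+o(1)$, so $p(x_*)\ge\tau/2$. Conversely, $f\ge1/2$ on $B(x_*,c\sigma)$. For each fixed $k$, (2) and (6) give
$$\lambda^k=T^kf(x_*)=p(x_*)^k(K_{\sigma\sqrt k}*f)(x_*)+o(1)\ge ck^{-d/2}p(x_*)^k-o(1).$$
Taking $k$th roots and then $k\to\infty$ shows that $\lambda=p(x_*)+o(1)$.

*Step 2: regularity.* Apply Lemma 2 at a net point $x_0$ within $\sigma$ of $x_*$. Put
$$m=\mu+|\bar\lambda-\lambda|\to0,\qquad r=\sigma/\sqrt m\le\ell,\qquad w=f/\phi,\qquad\omega(x)=e^{|x-x_0|/r}.$$
On $B(x_0,R)$,
$$\int T(x,y)\phi(x)\phi(y)(w(x)-w(y))\,dy=\phi^2(\bar\lambda-\lambda+p-p_0+o(\mu))\,w.$$
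For $x,y$ in this ball, write $T(x,y)\phi(x)\phi(y)=p_0K_\sigma(x-y)(1+b(x,y))$. Put $b=0$ otherwise. Then $b$ is symmetric and $|b|\le\sigma^c$. Define $F$ on $\mathbb R^d$ by
$$w-K_\sigma*w=F+E,\qquad E(x)=\int J(x,y)\,dy,\tag{9}$$
where $J(x,y)=K_\sigma(x-y)b(x,y)(w(y)-w(x))$. On $B(x_0,R/2)$,
$$F=p_0^{-1}\phi^2(\bar\lambda-\lambda+p-p_0)w+o(\mu).\tag{10}$$
Now $|p-p_0|\le C\mu(1+|x-x_0|/\ell)^2$. Outside that ball, $|F|\le C$ and $m\omega\ge1$. Hence $|F|\le Cm\omega$ everywhere.

Let $[w]=\sup_{|x-y|\le\sigma}|w(x)-w(y)|/\omega(x)$, which is finite. Chaining along a segment gives
$$|J(x,y)|\le C\sigma^c[w]\,\omega(x)K_{2\sigma}(x-y).$$
Write $K^{(j)}=K_{\sigma\sqrt j}$, with $K^{(0)}$ the unit mass. Iterating (9) $k=\lceil1/m\rceil$ times,
$$w=K^{(k)}*w+\sum_{j<k}K^{(j)}*(F+E).$$
For $1\le j\le k$ and $i=1,2$, we have $\int|\nabla^iK^{(j)}(z)|e^{|z|/r}dz\le C(\sigma\sqrt j)^{-i}$. So $[K^{(k)}*w]\le C\sqrt m$ and $[K^{(j)}*F]\le Cm/\sqrt{1+j}$. Since $J$ is antisymmetric,
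$$K^{(j)}*E(x)=\tfrac12\iint\big(K^{(j)}(x-z)-K^{(j)}(x-y)\big)J(z,y)\,dz\,dy.$$
The bound with $i=2$ then gives $[K^{(j)}*E]\le C\sigma^c[w]/(1+j)$. The bounds for $j=0$ are immediate. Summing,
$$[w]\le C\sqrt m+C\sigma^c\log(1/\sigma)[w],\qquad\text{so}\qquad[w]\le C\sqrt m.$$

*Step 3: the limit.* By Step 2 and Arzelà–Ascoli, along a subsequence $w(x_0+ry)$ converges locally uniformly to a continuous $W(y)$, with $0\le W\le1=W(0)$. We may also assume that $x_0$ converges, and that the polynomials
$$\frac{\bar\lambda-\lambda+r\nabla p(x_0)\cdot y+\frac12r^2y^T\nabla^2p(x_0)y}{p_0m},$$
whose coefficients are bounded, converge to a polynomial $V$.

The limit $V$ is not zero. If its constant term vanishes, then $\mu/m\to1$, so $(r|\nabla p(x_0)|+r^2)/m\to1$. If its linear term also vanishes, then $r^2/m\to1$ and $x_0$ tends to a critical point, where the Hessian is nonzero.

Test (9) against $\chi((x-x_0)/r)$, with $\chi\in C_c^\infty$, and divide by $mr^d$. By antisymmetry and Step 2, the term $E$ contributes $O(\sigma^c)$. With (10), we obtain
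$$\tfrac12\Delta W+VW=0.$$
Thus $W$ is smooth, and it is positive by the strong maximum principle. Testing against $\chi^2/W$ gives
$$\int V\chi^2\le\tfrac12\int|\nabla\chi|^2.$$
Translating an even $\chi$ shows that $V$ is bounded above. Dilating $\chi$ shows that $V$ is not a positive constant. Also $V(0)\ge0$, because $W$ is maximal at 0. So the quadratic part of $V$ is nonzero and negative semidefinite.

It follows that $r^2\asymp m$, that $r\asymp\sqrt\sigma$, and that $|\nabla p(x_0)|=O(r)$. By nondegeneracy, $x_0$ is within $O(r)$ of a mode. Its height is $\lim\lambda\ge\tau$, so it is some $z_g$. With $\alpha=\lim r^2/\sigma$ and $y_0=\lim(z_g-x_0)/r$,
$$V(y)=\text{const}-\tfrac12\alpha^2(y-y_0)^TH_g(y-y_0).$$

Pair the equation for $W$ with the Hermite eigenfunctions of this oscillator. The pairing with the ground state is positive, so the energy is the ground energy and all other pairings vanish. Hence $W$ is the Gaussian ground state. Its maximum is at 0, so $y_0=0$ and $W(y)=\exp(-\alpha y^TH_g^{1/2}y/2)$.

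Finally, $v_i$ is proportional to $(S*f)(X_i)$, we have $|S*f|\le1$, and $(S*f)(x_0+ry)\to W(y)$ locally uniformly. This proves (1). ∎

Suppose two selected eigenvectors $v,v'$, each with maximum 1, belonged to the same mode. By (1) and (3), at least $cN$ of the products $v_iv_i'$ would exceed $1/2$. All others are at least $-1/n$. This contradicts orthogonality, so whp $\hat G\le G$.

### 3.3. At least one eigenvector per mode

The next lemma needs only $\sigma\to0$ and $N\ge n^c$.

**Lemma 4 (Isolation).** *Let $D$ be a deterministic ball of radius $s\le1$, and $\Gamma$ the concentric annulus with radii $s/2$ and $2s$. Let $\gamma\le1$ be deterministic, with $s\sqrt\gamma/(\sigma\log n)\to\infty$. Whp the following holds. If*
$$\Lambda(D)\ge\max\{\tau,\ \Lambda(\Gamma)+\gamma\},$$
*then $A$ has exactly one eigenvalue within $n^{-9}/2$ of $\Lambda(D)$, counted with multiplicity. Up to sign, its unit eigenvector is within $e^{-cs\sqrt\gamma/\sigma}$ of the Perron vector $u$ of $A_D$, extended by zero.*

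*Proof.* Write $E=\Lambda(D)$ and $\delta=n^{-9}$.

*Step 1: no resonance.* The eigenvalue $E$ is simple, so it is a smooth function of the points in $D$. Contracting them toward the center raises $E$ at rate $\sum A_{ij}t_{ij}^2u_iu_j$. By (5), if $E\ge\tau$, some coordinate $t$ of some $X_i\in D$ has $|\partial_tE|\ge c/n$.

Fix $i$, the coordinate, all other coordinates of the sample, and a number $e$. Using $u$ as a test vector gives
$$E(t+h)\ge E(t)+h\,\partial_tE-Cn^3h^2.$$
Consider the set of $t$ with $X_i\in D$, $|E-e|\le\delta$ and $\partial_tE\ge c/n$. Two of its points at distance at most $n^{-5}$ are at distance at most $Cn\delta$. Its measure is therefore at most $Cn^6\delta$. The same holds when $\partial_tE\le-c/n$.

Let $e$ range over the eigenvalues of $A_{D^c}$ and the top eigenvalue of $A_D$ with $i$ deleted. None of these changes as $X_i$ moves in $D$. Since $p$ is bounded, a union bound over $i$, the coordinate and $e$ gives failure probability $Cn^8\delta\to0$. By interlacing, the last choice of $e$ lies between the top two eigenvalues of $A_D$. So whp, if $E\ge\tau$, it is at distance more than $\delta$ from all other eigenvalues of $A_D\oplus A_{D^c}$.

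*Step 2: decay in the annulus.* Let $y$ be a unit eigenvector of $A$ or $A_D$, with eigenvalue $\lambda\ge\Lambda(\Gamma)+\gamma/2$. For $\beta\le1$, put $F_i=\exp(\beta\operatorname{dist}(X_i,\Gamma^c)/\sigma)-1$. Then $Fy$ is supported in $\Gamma$, and
$$(F_i-F_j)^2\le\beta^2e^{3t_{ij}}(F_i+1)(F_j+1).$$
By (4),
$$\tfrac\gamma2\|Fy\|^2\le\langle Fy,(\lambda-A)Fy\rangle=\tfrac12\sum_{i,j}A_{ij}(F_i-F_j)^2y_iy_j\le C\beta^2(\|Fy\|^2+1).$$
Taking $\beta=c\sqrt\gamma$ gives $\|Fy\|\le1$.

Let $\epsilon=e^{-cs\sqrt\gamma/\sigma}$, where $c$ may be decreased to absorb powers of $n$. The entries of $y$ within $s/4$ of $\partial D$ are at most $\epsilon$. The other columns of $A-A_D\oplus A_{D^c}$ have entries at most $e^{-s^2/32\sigma^2}$. Hence
$$\|(A-A_D\oplus A_{D^c})y\|\le\epsilon.$$

*Step 3: conclusion.* Taking $y=u$ shows that $A$ has an eigenvalue within $\epsilon$ of $E$. Now let $y$ be any unit eigenvector of $A$ with eigenvalue within $\delta/2$ of $E$. Step 2 applies, since $\gamma\ge\sigma^2\ge\delta$. By Step 1, the component of $y$ orthogonal to $u$ has norm at most $2\epsilon/\delta$. Two orthogonal unit vectors cannot both have this property. ∎

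The error in Lemma 4 is smaller than every power of $n$, while a unit vector has an entry of size at least $n^{-1/2}$. So this eigenvector passes the sign test.

*Proof of Theorem 2.* Fix $s$ so small that the balls $B(z_g,2s)$ are disjoint and $p<h_g$ on each of them away from $z_g$. Then $\Lambda(B(z_g,s))\to h_g>\tau$, and the annulus has $\Lambda(\Gamma)\le h_g-c$. By condition 1, Lemma 4 applies with constant $\gamma$. It gives a selected eigenvector concentrated at each mode. Section 3.2 excludes any others and gives (1). ∎

### 3.4. Proof of Theorem 3

*Part (i).* The Perron vector $u$ of $A$ is selected, since its eigenvalue tends to $\max p$. Scale every selected vector $v$ to have maximum 1. By (4), its maximum lies in $\{p\ge\tau/2\}$. By the Lipschitz bound, $v\ge1/2$ on a ball of radius $c\sigma$ there, which contains at least $cN$ points.

In a fixed compact set, if $u\ge b$ on $B(x,c\sigma)$, then (3) and the eigenvalue equation give $u\ge c'b$ on $B(x,3\sigma)$. Chaining gives $u\ge e^{-C/\sigma}=n^{-o(1)}$ on a neighborhood of $\{p\ge\tau/2\}$. Thus $\langle u,v\rangle\ge cNn^{-o(1)}-1>0$, which forces $v=u$.

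*Part (ii) for $a_d<a<1/d$.* Here $d\le3$. Choose
$$s=n^{-b}\quad\text{with}\quad\frac1{d+4}<b<\frac{4a-1}{4-d},\qquad t=\frac1{\sqrt{ns^d}\,\log n}.$$
The interval is nonempty because $a>2/(d+4)$. We have $s\gg\sigma$, $ns^{d+4}\to0$ and $s^2t/\sigma^2\ge n^c$.

Fix $k$, and place $k$ disjoint balls of radius $3s$ within $O(s)$ of $z_1$. There $p=h_1+O(s^2)$. The sample in these balls is within total variation $o(1)$ of a Poisson process of intensity $nh_1$: Poisson approximation costs $O(s^d)$, and changing the intensity costs squared Hellinger distance $O(ns^{d+4})$. We work with this process.

In one of the balls, let $D$ and $\Gamma$ be concentric with it, as in Lemma 4. Let $B_0$ be the concentric open ball of radius $s/4$. Choose $J=J(d)$ balls $B_1,\dots,B_J$ of radius $s/4$, centered in $\Gamma$, such that the balls of half the radius cover $\Gamma$. They are disjoint from $B_0$.

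Take $C/s$-Lipschitz functions $\chi_l$ supported in $B_l$, with $\sum_l\chi_l^2=1$ on $\Gamma$. For unit $y$ supported in $\Gamma$, (4) gives
$$y^TAy-\sum_l(\chi_ly)^TA(\chi_ly)=\tfrac12\sum_{i,j,l}A_{ij}y_iy_j(\chi_l(X_i)-\chi_l(X_j))^2\le C\sigma^2/s^2.$$
Hence $\Lambda(\Gamma)\le\max_{l\ge1}\Lambda(B_l)+o(t)$.

Let $e$ be a $(1-1/(2J))$-quantile of the common law of the $\Lambda(B_l)$. Then $\max_{l\ge1}\Lambda(B_l)\le e$ with probability at least $1/2$, and $\Lambda(B_0)\ge e$ with probability at least $1/(2J)$.

Contract the points of $B_0$ by the factor $1-t$. Each $A_{ij}$ grows by a factor of at least $1+t\,t_{ij}^2/2$. Since $\Lambda(B_0)\to h_1>\tau$, (5) shows that whp the top eigenvalue rises by at least $ct$. The contracted points form a Poisson process on a smaller ball, with intensity multiplied by $1+O(t)$. As $ns^dt^2\to0$, its law is within $o(1)$ of that of the original process on that ball. Therefore
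$$\Pr(\Lambda(B_0)\ge e+ct)\ge1/(2J)-o(1).$$

By independence, $\Lambda(D)\ge\max_{l\ge1}\Lambda(B_l)+ct$ with probability at least $1/(4J)-o(1)$. These events are independent across the $k$ balls. By Lemma 4 with $\gamma=ct/2$, whp each one that occurs yields a distinct selected eigenvector. Since $k$ is arbitrary, $\hat G\to\infty$.

*Part (ii) for $a>1/d$.* Put $\zeta=\max\{\sigma,n^{-3/(2d)}\}$. Call $\{i,j\}$ a *pair* if $\zeta\le|X_i-X_j|\le2\zeta$. The number of pairs has mean of order $n^2\zeta^d\to\infty$ and variance $O(n^2\zeta^d+n^3\zeta^{2d})$, so it concentrates.

Condition on $\{i,j\}$ being a pair. Whp no other point is within $\zeta\log n$ of it. Also, $\log A_{ij}$ has a bounded density and is independent of the other points. So whp $A_{ij}$ is at distance at least $n^{-2}A_{ij}$ from the spectrum of $A-A_{11}I$ restricted to the other points.

The entries joining the pair to the other points are at most $A_{ij}e^{2-(\log n)^2/2}$, which is superpolynomially smaller than this gap. Hence $A$ has a simple eigenvalue above $A_{11}$ whose eigenvector is within $n^{-2}$ of $(e_i+e_j)/\sqrt2$. It is selected, since $A_{11}\to\infty$. By Markov's inequality, whp this holds for all but a vanishing fraction of the pairs. ∎

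### 3.5. Proof of Theorem 4

Drop the index $g$. Let $B=B(z,s)$ be the ball in the proof of Theorem 2, taken so small that $\sup_B\rho<\rho^*$. Choose $L'$ with $\max\{L,\sup_B\rho\}<L'<\rho^*$. The set $D=\{\rho\le L'\}$ is compact, and $p<h$ on $D\setminus\{z\}$. Let $u$ be the unit Perron vector of $A_D$. Its eigenvalue $E$ tends to $h$. By condition 1, powers of $n$ are $e^{o(1/\sigma)}$.

*Upper bound on $u$.* Fix $\epsilon>0$, and let $\psi$ be a sufficiently fine mollification of $(1-\epsilon)\min\{\rho,L'\}$. Then $|\psi-\min\{\rho,L'\}|\le C\epsilon$, and $pe^{|\nabla\psi|^2/2}\le h-c_\epsilon$ on $D\setminus B(z,\epsilon)$. Linearizing $\psi$, completing the square and using (2),
$$\sum_jA_{ij}e^{(\psi(X_i)-\psi(X_j))/\sigma}=p(X_i)e^{|\nabla\psi(X_i)|^2/2}+o(1).\tag{11}$$
At an index maximizing $u_ie^{\psi(X_i)/\sigma}$, the left side is at least $E$. That point therefore lies in $B(z,\epsilon)$, and $u_i\le e^{(C\epsilon-\psi(X_i))/\sigma}$ for all $i$. Apply (11) also to the points outside $D$, and let $\epsilon\to0$. We get
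$$u_i\le e^{-(\rho(X_i)-o(1))/\sigma},\qquad\|(A-E)u\|\le e^{-(L'-o(1))/\sigma}.$$

*Comparison with $v$.* Restricting $u$ to $B$ shows that $0\le E-\Lambda(B)\le e^{-c/\sigma}$. The gap in Lemma 4 then gives, for the selected unit eigenvector $v$ with a suitable sign,
$$\|v-u\|\le e^{-(L'-o(1))/\sigma}.$$

*Lower bound on $u$.* Let $\underline u(y)$ be the minimum of $u$ over the sample points in $B(y,c\sigma)$. The maximum of $u$ is attained at a point $y_*\to z$, and $\underline u(y_*)\ge1/(2\sqrt n)$ by the Lipschitz bound.

Put $\xi(y)=\sqrt{2\log(h/p(y))+2\epsilon}$. Fix $k$. Let $y$ range over a compact subset of $\{\rho<L'\}$, and let $|y'-y|\le k\sigma\xi(y)$. From $u=E^{-k}A_D^ku$, positivity and (3),
$$\frac{\underline u(y')}{\underline u(y)}\ge\Big(\frac{p(y)}h\Big)^k\inf_{x\in B(y',c\sigma)}\int_{B(y,c\sigma)}K_{\sigma\sqrt k}(x-x')\,dx'-o(1)\ge e^{-k\xi(y)^2},$$
provided $k$ is large in terms of $\epsilon$. Following a path in steps of length $k\sigma\xi$ therefore costs at most a factor $\exp(-(\int\xi\,ds+o(1))/\sigma)$.

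Fix $0<\epsilon'<L'-L$. By compactness, every $x$ with $\rho(x)\le L$ is joined to $y_*$ by a path in $\{\rho\le L+\epsilon'\}$ of weighted length at most $\rho(x)+\epsilon'$ and Euclidean length at most $C_{\epsilon'}$. Let $\epsilon\to0$ and then $\epsilon'\to0$. This gives $u_i\ge e^{-(\rho(X_i)+o(1))/\sigma}$ uniformly on $\{\rho\le L\}$. Since $L<L'$, the three estimates prove the theorem. ∎

## 4. Examples

For a standard Gaussian density, the top population eigenfunction is $e^{-\alpha|x|^2/2}$ with $\alpha(1+\alpha)=\sigma^{-2}$, as one checks by convolution. Thus $\alpha\sim1/\sigma$. This agrees with Theorems 2 and 4, where $H_1=I$ and $\rho_1(x)=|x|^2/2$.

The same density shows why the floor is needed. Let $\sigma=n^{-a}$ with $0<a<1/d$. Apply the pair argument of Section 3.4, with $\zeta=\sigma$, in the shell where $\sigma^{d/4}\le Np\le2\sigma^{d/4}$. The shell contains $\sigma^{-d/2}n^{o(1)}$ pairs, and all but a vanishing fraction are isolated. Without the floor, therefore, $\hat G\to\infty$.

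On a flat torus with the periodized kernel, the proof of Theorem 2 carries over, since (6) remains exact and periodization changes the dilation formula by $O(e^{-c/\sigma^2})$. There the floor is automatic. Suppose $v\ge-1/n$ has maximum $v_k=1$, and let $Z\ge1$ be the sum of its positive entries in $B(X_k,\sigma)$. Each of the at least $cN$ points of this ball satisfies $\lambda v_i\ge cZ/N-C/n\ge cZ/(2N)$. Summing gives $\lambda\ge c$. So on a torus, DaSpec without the floor consistently counts all the modes.

## 5. Summary

We showed that the sign test of DaSpec counts the modes of the density, and that its labels around the modes follow the tunneling distances $\rho_g$. Consistency holds for bandwidths between $n^{-a_d+\epsilon}$ and $o(1/\log n)$, and fails on either side. We have not treated the boundary cases $\sigma\asymp1/\log n$ and $a\in\{a_d,1/d\}$. The labels outside the region of Theorem 4, where the eigenvector of a lower mode may oscillate, also remain open.

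## References

[1] T. Shi, M. Belkin and B. Yu, "Data spectroscopy: Eigenspaces of convolution operators and clustering," *Ann. Statist.*, 2009.

[2] V. Koltchinskii and E. Giné, "Random matrix approximation of spectra of integral operators," *Bernoulli*, 2000.

[3] U. von Luxburg, M. Belkin and O. Bousquet, "Consistency of spectral clustering," *Ann. Statist.*, 2008.

[4] N. García Trillos and D. Slepčev, "A variational approach to the consistency of spectral clustering," *Appl. Comput. Harmon. Anal.*, 2018.

[5] G. Schiebinger, M. J. Wainwright and B. Yu, "The geometry of kernelized spectral clustering," *Ann. Statist.*, 2015.

[6] D. P. Hofmeyr, "Connecting spectral clustering to maximum margins and level sets," arXiv:1812.06397, 2018.

[7] B. Simon, "Semiclassical analysis of low lying eigenvalues I," *Ann. Inst. H. Poincaré A*, 1983, and "II. Tunneling," *Ann. of Math.*, 1984.

[8] B. Helffer and J. Sjöstrand, "Multiple wells in the semi-classical limit I," *Comm. Partial Differential Equations*, 1984.

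[9] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton, 1982.

[10] F. Wegner, "Bounds on the density of states in disordered systems," *Z. Phys. B*, 1981.

[11] F. Klopp, "Localization for some continuous random Schrödinger operators," *Comm. Math. Phys.*, 1995.

[12] A. Anis, A. El Gamal, S. Avestimehr and A. Ortega, "Asymptotic justification of bandlimited interpolation of graph signals for semi-supervised learning," *ICASSP*, 2015.

[13] J. Nash, "Continuity of solutions of parabolic and elliptic equations," *Amer. J. Math.*, 1958.

[14] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, 1995.

[15] P. Carmona and Y. Hu, "On the partition function of a directed polymer in a Gaussian random environment," *Probab. Theory Related Fields*, 2002.

[16] E. Mammen, J. S. Marron and N. I. Fisher, "Some asymptotics for multimodality tests based on kernel density estimates," *Probab. Theory Related Fields*, 1992.

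[17] U. Einmahl and D. M. Mason, "Uniform in bandwidth consistency of kernel-type function estimators," *Ann. Statist.*, 2005.
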